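\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\evar}{\tilde{v}}
\newcommand{\Dt}[1]{\frac{\partial {#1}}{\partial \theta_j}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Differentiating the CVaR via a Mean-Value Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for the Conditional Value at Risk (CVaR) rest on a
likelihood-ratio formula of Tamar, Glassner, and Mannor. We prove this formula
in a few lines from the definition of the CVaR. For a suitable baseline, the
formula holds exactly for finite differences, so the gradient follows by
bounded convergence. The proof needs no boundary integral, variational
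representation, envelope theorem, or remainder estimate, and its assumptions
are weaker than the original ones. We also give short proofs of the
consistency and the bias bound of the associated sampling estimator.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Conditional Value at Risk (CVaR; \citealp{RU}) measures the risk of a
random payoff by the mean of its lower tail. If the distribution of the payoff
$R$ depends on a parameter $\theta$, and $\nu(\theta)$ is its
$\alpha$-quantile, then the CVaR at level $\alpha$ is
\[
\Phi(\theta)=\E^\theta\left[R \mid R\le\nu(\theta)\right].
\]
The main result of \citet{TGM}, their Proposition~2, states that when $R$ is a
function of a random outcome with density $f(\cdot\,;\theta)$,
\begin{equation}\label{eq:main}
\Dt{\Phi(\theta)}
=\E^\theta\left[\left.\Dt{\log f}\,\bigl(R-\nu(\theta)\bigr)\,\right|\,
R\le\nu(\theta)\right].
\end{equation}
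Their gradient estimator and their optimization algorithm are both built on
this formula.

The difficulty in proving \eqref{eq:main} is that the event
$\{R\le\nu(\theta)\}$ moves with $\theta$. In this work we remove the motion
before differentiating. Given two parameters, consider the outcomes whose
payoff lies between the two quantiles, and subtract from $R$ its mean over
these outcomes. The subtraction does not change the difference of the two
CVaRs. After it, the outcomes between the quantiles contribute exactly zero,
so both CVaRs are integrals over the \emph{same} event. What is left is the
limit used in the ordinary likelihood-ratio method (LR; \citealp{Glynn}).

\paragraph{Related Work}
\citet{TGM} prove \eqref{eq:main} with a Leibniz rule for differential forms on
moving domains. They split the tail event into connected components, classify
the boundary points, and cancel the boundary integrals against those of the
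constraint that the tail has probability $\alpha$. The observation that the
baseline compensates for the motion of the tail is theirs.

\citet{TCGM} give a shorter derivation, written for finite probability spaces.
It uses the dual representation of a coherent risk measure, the saddle points
of its Lagrangian, and an envelope theorem \citep{MS}. Another approach
differentiates the integral representation of a distortion risk measure
\citep{GPFH,VP}. The latter paper treats smooth distortions, whereas the
distortion of the CVaR has a kink.

The simplest earlier argument that we know is folklore, and starts from the
representation
$\Phi(\theta)=\max_v\{v+\alpha^{-1}\E^\theta[\min(R-v,0)]\}$ of \citet{RU}. See
\citet{CG} for the use of this representation in policy gradients, and
\citet{NA} for a recent pathwise version of the argument. It has three steps:
(i) prove the representation and identify the maximizer; (ii) show that the
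maximizer may be frozen when differentiating; (iii) take the LR limit. Step
(ii) is Fermat's rule if $\Phi$ is assumed differentiable, and a two-sided
comparison of Danskin type otherwise. Our proof keeps (iii) and replaces both
(i) and (ii) by one chain of equalities. It also proves that the derivative
exists.

Closest in form to our identity is the difference formula of \citet{XG} for the
long-run CVaR of a finite Markov decision process. They hold the threshold at
the current quantile, which leaves an extra term that must then be shown to be
of higher order. With our baseline there is no such term. Choosing the baseline
is an instance of the classical mean value theorem for integrals; we are not
aware of an earlier proof of \eqref{eq:main} that uses it in this way.

\section{A Proof of the CVaR Gradient Formula}\label{sec:formula}

We begin with the setting and the assumptions. We then compute the difference
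between two CVaR values, and pass to the limit.

Let $f(\omega;\theta)>0$, $\theta\in\R^k$, be probability densities on an
arbitrary measure space $(\Omega,\mu)$, and let $R:\Omega\to[-M,M]$ be
measurable. Write $P^\theta$ and $\E^\theta$ for probability and expectation
under $f(\cdot\,;\theta)$. For $\alpha\in(0,1)$, the Value at Risk (VaR) and the
CVaR are
\[
\nu(\theta)=\inf\{z:P^\theta(R\le z)\ge\alpha\},\qquad
\Phi(\theta)=\E^\theta\left[R\mid R\le\nu(\theta)\right].
\]
Fix a coordinate $j$. We use three assumptions.

\begin{assumption}\label{as:cont}
Under every $P^\theta$, the distribution function of $R$ is continuous.
\end{assumption}

\begin{assumption}\label{as:score}
There is a constant $B$ such that $\partial\log f(\omega;\theta)/\partial\theta_j$
exists and lies in $[-B,B]$ for every $\omega$ and $\theta$.
\end{assumption}

\begin{assumption}\label{as:var}
The VaR $\nu(\theta)$ is a continuous function of $\theta_j$.
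\end{assumption}

In \citet{TGM}, $\Omega=[-b,b]^n\times\mathcal{Y}$ with $\mathcal{Y}$ countable,
$\mu$ is the product of Lebesgue and counting measure, $R=r(\mathbf{X},Y)$ is
bounded, and $f=f_Y f_{\mathbf{X}|Y}$. Thus
\[
\Dt{\log f}=\Dt{\log f_Y(Y;\theta)}+\Dt{\log f_{\mathbf{X}|Y}(\mathbf{X}|Y;\theta)},
\]
and \eqref{eq:main} is exactly their formula. Their Assumption~4 implies our
Assumptions \ref{as:cont}--\ref{as:var}. It also asks for bounded derivatives
of $\nu$ and $\Phi$, and their Assumption~5 restricts the geometry of the tail
event. We need neither condition.

From now on $\theta$ is fixed. A subscript $t$, as in $P_t$, $\E_t$, $\nu_t$ and
$\Phi_t$, refers to the parameter $\theta+te_j$, where $e_j$ is the $j$th unit
vector, and we omit the subscript when $t=0$. The tail event, the likelihood
ratio, and the score are
\[
A_t=\{R\le\nu_t\},\qquad
L_t=\frac{f(\omega;\theta+te_j)}{f(\omega;\theta)},\qquad
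S=\Dt{\log f(\omega;\theta)}.
\]
By Assumption~\ref{as:cont}, $P_t(A_t)=\alpha$ for every $t$.

\subsection{CVaR Difference Between Two Parameters}

The first proposition is \eqref{eq:main} with differences in place of
derivatives.

\begin{proposition}\label{prop:diff}
Under Assumption~\ref{as:cont}, for every $t$ there is a number $\xi_t$ in the
closed interval between $\nu$ and $\nu_t$ such that
\begin{equation}\label{eq:diff}
\Phi_t-\Phi=\E\left[(L_t-1)(R-\xi_t)\mid A\right].
\end{equation}
\end{proposition}

\begin{proof}
One of the events $A$ and $A_t$ contains the other, and on their difference $T$
the payoff lies between $\nu$ and $\nu_t$. Take $\xi_t=\E_t[R\mid T]$, or
$\xi_t=\nu$ if $P_t(T)=0$. Then $\E_t[(R-\xi_t)\one_T]=0$, and so
\[
\alpha(\Phi_t-\xi_t)
=\E_t\left[(R-\xi_t)\one_{A_t}\right]
=\E_t\left[(R-\xi_t)\one_{A}\right]
=\E\left[L_t(R-\xi_t)\one_{A}\right].
\]
Subtract $\alpha(\Phi-\xi_t)=\E[(R-\xi_t)\one_A]$ and divide by $\alpha=P(A)$.
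\end{proof}

\subsection{CVaR Gradient -- Passing to the Limit}

\begin{proposition}[Gradient formula of \citealp{TGM}]\label{prop:grad}
Under Assumptions \ref{as:cont}--\ref{as:var}, the partial derivative of the
CVaR exists, and
\[
\Dt{\Phi(\theta)}=\E\left[S\,(R-\nu)\mid R\le\nu\right].
\]
\end{proposition}

\begin{proof}
By Assumption~\ref{as:score} and the mean value theorem, $|\log L_t|\le B|t|$.
Hence, at every $\omega$,
\begin{equation}\label{eq:LR}
\left|\frac{L_t-1}{t}\right|\le Be^{B}\quad\text{for }0<|t|\le1,
\qquad\text{and}\qquad
\lim_{t\to0}\frac{L_t-1}{t}=S.
\end{equation}
Also $|R-\xi_t|\le2M$, and $\xi_t\to\nu$ by Assumption~\ref{as:var}. Divide
\eqref{eq:diff} by $t$ and apply bounded convergence.
\end{proof}

This completes the proof of the main result. It also explains why the baseline
in \eqref{eq:main} is the VaR: the baseline is the average payoff of the
outcomes that enter or leave the tail, and these payoffs are squeezed to $\nu$.
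Appendix~\ref{app:example} shows that Assumption~\ref{as:var} cannot be omitted.

In reinforcement learning the payoff often has atoms, and the same proof covers
this case. Adjoin an independent variable $U$, uniform on $[0,1]$, and redefine
$A_t=\{R<\nu_t\}\cup\{R=\nu_t,\ U\le p_t\}$, with $p_t\in[0,1]$ chosen so that
$P_t(A_t)=\alpha$. Then $\Phi_t=\E_t[R\mid A_t]$ is the usual CVaR of a general
distribution \citep{AT}. The events $A$ and $A_t$ are still nested, and $R$
still lies between $\nu$ and $\nu_t$ on their difference. Assumptions
\ref{as:score} and \ref{as:var} alone therefore give
$\partial\Phi/\partial\theta_j=\E[S(R-\nu)\mid A]=\alpha^{-1}\E[S\min(R-\nu,0)]$.

\section{An Analysis of the CVaR Gradient Estimator}\label{sec:estimator}

\citet{TGM} turn their formula into an estimator, called \texttt{GCVaR}, and
their Theorems 3 and 4 give its consistency and bias. Their proofs draw on
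\citet{HL} and on an asymptotic expansion of the empirical quantile. Here we
recover both results without these tools.

Let $(R_i,S_i)$, $i=1,\dots,N$, be independent copies of $(R,S)$ under $P$, and
let $\evar$ be the $\lceil\alpha N\rceil$th smallest of the $R_i$. Define
\[
G_N(v)=\frac1{\alpha N}\sum_{i=1}^N S_i\,(R_i-v)\one_{R_i\le v},
\qquad G(v)=\E[G_N(v)].
\]
The \texttt{GCVaR} estimate is $\Delta_N=G_N(\evar)$, and by
Proposition~\ref{prop:grad} its target is $G(\nu)$. The indicator jumps only
where the factor $R_i-v$ vanishes, since
$(R_i-v)\one_{R_i\le v}=\min(R_i-v,0)$. Consequently
\begin{equation}\label{eq:lip}
|G_N(v)-G_N(w)|\le\frac B\alpha\,|v-w|,
\end{equation}
and $G$ satisfies the same bound. Both theorems below rest on this inequality.
Their proofs are in Appendices \ref{app:consistent} and \ref{app:bias}.

\begin{theorem}\label{thm:consistent}
Under Assumptions \ref{as:cont}--\ref{as:var},
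$\Delta_N\to\partial\Phi(\theta)/\partial\theta_j$ almost surely as
$N\to\infty$.
\end{theorem}

For the rate we add a condition on $F(v)=P(R\le v)$.

\begin{assumption}\label{as:slope}
$F$ has a positive derivative at $\nu$.
\end{assumption}

This follows from Assumption~6 of \citet{TGM}, which includes a density of $R$
that is continuous and positive at $\nu$. It gives a constant $c>0$, which may
depend on $\theta$, such that
\begin{equation}\label{eq:slope}
|F(v)-\alpha|\ge c\,|v-\nu|\qquad\text{for all }v\in[-M,M].
\end{equation}
Indeed, such a bound holds near $\nu$, and it extends to $[-M,M]$ with a smaller
constant because $F$ is monotone.

\begin{theorem}\label{thm:bias}
Under Assumptions \ref{as:cont}--\ref{as:slope}, for every $N\ge1$,
\[
\left|\E[\Delta_N]-\Dt{\Phi(\theta)}\right|\le\frac{B}{\alpha c\sqrt{2N}}.
\]
\end{theorem}

\subsection*{A Remark on CVaR Optimization}

Theorem~5 of \citet{TGM} concerns projected stochastic gradient ascent with the
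estimates $\Delta_N$. It is stated there without proof, as an application of
stochastic approximation theory, and we do not prove it here. Its conclusion,
convergence to the asymptotically stable equilibria from an arbitrary starting
point, in fact requires a further hypothesis. Take $R(x)=x$ and
$f(x;\theta)=1+x\sin^2\theta$ on $[-\frac12,\frac12]$, with $\theta$ projected
onto $[-1,1]$. The score vanishes identically at $\theta=0$, so iterates that
start there have zero bias and never move. Yet Proposition~\ref{prop:grad} and
an integration by parts give
$\Phi'(\theta)=\frac{\sin2\theta}{2\alpha}\int_{-1/2}^{\nu(\theta)}(\frac14-x^2)\,dx$,
so $0$ is a strict minimum and the stable equilibria are $\pm1$.

\section{Conclusion and Future Work}

We obtained the CVaR gradient formula as the limit of an exact identity, in
which the baseline is the mean payoff between two quantiles. The argument works
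on any measure space, and asks only continuity of the VaR. The consistency and
bias of the estimator then follow from a Lipschitz bound.

Proposition~\ref{prop:diff} does not require the two parameters to be close. It
may therefore be of use in analyzing CVaR policy updates of finite size, a
question that we have not pursued.

\appendix

\section{Proof of Theorem \ref{thm:consistent}}\label{app:consistent}

The assumptions, like the original ones, allow $F$ to be flat at height
$\alpha$, in which case $\evar$ need not converge to $\nu$. We therefore work
with the whole interval $I=\{v:F(v)=\alpha\}=[\nu,\bar\nu]$.

\begin{proof}
We first check that $G$ is constant on $I$. Suppose that $\bar\nu>\nu$. The event
$\{\nu<R\le\bar\nu\}$ is null under $P$, hence under every $P_t$, and
\[
G(v)=G(\nu)-\alpha^{-1}(v-\nu)\,\E[S\one_A]\qquad\text{for }v\in I.
\]
For small $|t|$, Assumption~\ref{as:var} gives $\nu_t<\bar\nu$, so
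$P_t(A)=P_t(R\le\bar\nu)\ge\alpha=P(A)$. Thus $P_t(A)=\E[L_t\one_A]$ has a local
minimum at $t=0$. Its derivative there is $\E[S\one_A]$, by \eqref{eq:LR} and
bounded convergence, and so $\E[S\one_A]=0$.

By the strong law of large numbers, almost surely $G_N\to G$ and the empirical
distribution function converges to $F$ at every rational point. By
\eqref{eq:lip}, $G_N\to G$ is then uniform on $[-M,M]$. For rationals $u<\nu$ and
$w>\bar\nu$ we have $F(u)<\alpha<F(w)$, so eventually $u<\evar\le w$. Therefore
\[
|\Delta_N-G(\nu)|\le\sup_{|v|\le M}|G_N(v)-G(v)|
+\frac B\alpha\,\mathrm{dist}(\evar,I)\longrightarrow0. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

We use one textbook fact \citep{David}: the $m$th smallest of $N$ independent
uniform variables on $[0,1]$ has mean $q=m/(N+1)$ and variance $q(1-q)/(N+2)$.

\begin{proof}
Since $F$ is continuous, the $F(R_i)$ are independent and uniform, and
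$F(\evar)$ is the $m$th smallest of them for $m=\lceil\alpha N\rceil$. As
$|q-\alpha|\le1/(N+1)$,
\[
\E\left[(F(\evar)-\alpha)^2\right]\le\frac1{4(N+2)}+\frac1{(N+1)^2}\le\frac1{2N}.
\]
By \eqref{eq:lip}, \eqref{eq:slope}, and the Cauchy--Schwarz inequality,
\[
|\E[\Delta_N]-G(\nu)|=\bigl|\E[G_N(\evar)-G_N(\nu)]\bigr|
\le\frac B\alpha\,\E|\evar-\nu|
\le\frac B{\alpha c}\,\E|F(\evar)-\alpha|
\le\frac B{\alpha c\sqrt{2N}}. \qedhere
\]
\end{proof}

\section{Example: A Jump of the VaR}\label{app:example}

Let $\alpha=\frac12$ and $p=\frac12+\frac14\sin\theta$. Let $R$ be the identity on
$\Omega=[0,1]\cup[2,3]$, with density $p$ on the first interval and $1-p$ on the
second. Assumptions \ref{as:cont} and \ref{as:score} hold, but the VaR jumps from
$2$ to $1$ as $\theta$ increases through $0$. Averaging the lower half of the
distribution gives
\[
\Phi=\frac1{4p}\quad\text{for }p\ge\tfrac12,\qquad
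\Phi=2-3p+\frac{(\frac12-p)^2}{1-p}\quad\text{for }p<\tfrac12.
\]
The one-sided derivatives in $p$ at $p=\frac12$ are $-1$ and $-3$. Hence, without
Assumption~\ref{as:var}, the CVaR need not be differentiable.

\end{document}
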